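# Short Proofs of the Space and Communication Bounds for Time-Sensitive and Hierarchical Lossy Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two principal results of Manjhi, Shkapenyuk, Dhamdhere and Olston on counting frequent items in data streams. One result bounds the space used by lossy counting under exponential decay, when the number of arrivals per epoch is bounded. We obtain a stronger bound from a single charging inequality. The other identifies the precision gradient that minimizes worst-case link load in a hierarchy of uniform fanout. We prove it in the original model, in which leaves process each epoch as a batch and inputs may have real frequencies and fractional item weights. The original proof transforms an arbitrary input, in three stages, into a symmetric one. We replace the transformations by one induction on a capped sum of counts.

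## 1 Introduction

Lossy counting [4] summarizes a stream by keeping counts of items, lowering all counts from time to time, and discarding those that are no longer positive. Manjhi, Shkapenyuk, Dhamdhere and Olston [1] adapted the method to applications in which old data loses importance, or in which data arrives at many nodes. The accuracy of their algorithms is easy to check, since the error is at most the total amount subtracted. The difficulty lies in determining how many counts survive.

### 1.1 Problem Variants

The analysis in [1] answers this question in two settings.

**(1) Space under exponential decay.** A single stream has at most $k$ arrivals per epoch, the error tolerance is $\epsilon\in(0,1]$, and counts decay by a factor $\alpha\in(0,1)$ per epoch. Theorem 1 of [1] states that time-sensitive lossy counting stores at most

$$
\frac{1+\epsilon}{\epsilon}\bigl(3+\ln(2k\beta+k)\bigr)
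\quad\text{counts, where }\ \beta=\left\lceil\log_{1/\alpha}\left(1+\tfrac2\epsilon\right)\right\rceil+1. \tag{1}
$$

**(2) Communication in a hierarchy.** Synopses of many streams are combined along a complete tree with $l$ levels and fanout $d$. Level $i$ has error tolerance $\epsilon_i$, and the sequence of tolerances is called a *precision gradient*. Section 3.1.3 of [1] shows that, for given $\epsilon_1>0$, the worst-case load on the busiest link is minimized by

$$
\epsilon_i=\epsilon_1\cdot\frac{d+(d-1)(l-1-i)}{ld-l-d+2},\qquad 2\le i\le l-1. \tag{2}
$$

This result assumes batch processing at the leaves and allows weighted inputs. We recall the model in Section 3.

### 1.2 Overview of this Paper

**Space (Section 2):** The proof of (1) in [1] uses four lemmas. It establishes a time after which inactive counts expire, treats old and young counts separately, and combines prefix inequalities by induction. We instead attach a charge to each arrival. Every stored item collects a fixed minimum charge, and the total charge is bounded by a telescoping sum.

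**Communication (Section 3):** The proof of (2) in [1] first makes the streams disjoint, then equalizes frequencies within each stream, and then equalizes the streams. A further induction shows that the resulting synopses are symmetric. We bound the load of an arbitrary input directly (Lemma 2), and match the bound with an input in which no item repeats.

The two sections are independent, and neither relies on any cited result. Section 4 discusses related work and the ideas we borrow, and Section 5 summarizes.

## 2 Bounding Space for Recently Frequent Items

Let $0<\epsilon\le1$, $0<\alpha<1$ and $b=\lceil1/\epsilon\rceil$. The following is Algorithm 4 of [1], without the running total, which does not affect the counts.

> **Algorithm 1: Time-sensitive lossy counting**
>
> A *reduction* subtracts $r/b$ from every count and discards the nonpositive counts. Here $r$ is the number of arrivals since the previous reduction, or since the start.
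>
> *When item $u$ arrives:* add 1 to its count $\hat c(u)$, creating the count if necessary. If now $r=b$, perform a reduction.
>
> *When an epoch begins:* perform a reduction, then scale every count by $\alpha$.

Consider the instant just after a reduction. List the arrivals so far as $u_1,\dots,u_n$, **newest first**. Let $a_i$ be $\alpha$ raised to the number of scalings performed since arrival $i$, and let $A_i=a_1+\dots+a_i$. The *charge* of arrival $i$ is $a_i/A_i$.

**Lemma 1** *Just after a reduction, the arrivals of any stored item have total charge greater than $1/b$.*

**Proof:** Suppose the present count of $u$ was created by arrival $j$. Each arrival $i\le j$ has cost this count $1/b$ in the first reduction following that arrival. No scaling separates the arrival from that reduction, so the present value of the cost is $a_i/b$. Hence

$$
0<\hat c(u)\le\sum_{i\le j,\ u_i=u}a_i-\frac{A_j}{b}.
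$$

Divide by $A_j$, and use $A_i\le A_j$ for $i\le j$. ∎

**Theorem 1** *Let $0<\epsilon\le1$ and $0<\alpha<1$. If each epoch has at most $k\ge1$ arrivals, then Algorithm 1 never stores more than*

$$
\left\lceil\frac1\epsilon\right\rceil\left(2+\ln\Bigl(1+\frac{\epsilon k}{1-\alpha}\Bigr)\right)
$$

*counts. In particular, bound (1) holds.*

**Proof:** Consider first the instant just after a reduction. At most $b$ stored items occur among $u_1,\dots,u_b$. If there are others, then $n>b$, and by Lemma 1 their number is at most

$$
b\sum_{i=b+1}^n\frac{a_i}{A_i}\le b\sum_{i=b+1}^n\ln\frac{A_i}{A_{i-1}}=b\ln\frac{A_n}{A_b},
$$

where we used $1-z\le\ln(1/z)$. The $a_i$ are nonincreasing, so $A_b\ge ba_b\ge a_b/\epsilon$. Summing epoch by epoch gives $A_n-A_b\le ka_b/(1-\alpha)$. Thus $A_n/A_b\le1+\epsilon k/(1-\alpha)$. At most $b$ counts are created before the first reduction or between two consecutive ones, so the stated bound holds at all times.

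To deduce (1), note that $\ln(1+2/\epsilon)>1$ and $\ln(1/\alpha)\le(1-\alpha)/\alpha$, which give $\beta\ge1/(1-\alpha)$. Hence $1+\epsilon k/(1-\alpha)\le 2k\beta+k$. Finally, $b\le(1+\epsilon)/\epsilon$. ∎

## 3 Minimizing Communication in Distributed Streams

We use the model of [1, Section 3.1.3]. The hierarchy is a complete tree of fanout $d\ge2$ with $l\ge2$ levels. The root is at level $0$ and the leaves are at level $l-1$. A *level-$i$ link* joins a level-$i$ node to its parent.

During an epoch, each leaf receives a stream containing finitely many items, drawn from an unrestricted supply. The frequency $c(u)$ of an item in a stream may be any nonnegative real number. Each item $u$ has a weight $w_u\in[0,1]$, and each stream contains at most one item of weight below 1. The *length* of a stream is $\sum_u w_uc(u)$. The *load* on a link is the total weight of the items whose counts cross it. Ordinary inputs are those with integer frequencies and unit weights.

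Given a precision gradient $\epsilon_1\ge\dots\ge\epsilon_{l-1}\ge0$, put $\epsilon_l=0$ and $\Delta_i=\epsilon_i-\epsilon_{i+1}$. We regard a synopsis as a nonnegative vector indexed by items. We write $(y-\delta)_+$ for the vector with entries $\max\{y(u)-\delta,0\}$.

> **Algorithm 2: Forming the synopsis at a node of level $i\ge1$**
>
> 1. Let $n$ be the total length of the streams in the node's subtree.
> 2. At a leaf, let $y$ be the exact frequency vector for the epoch. Elsewhere, let $y$ be the sum of the children's synopses.
> 3. Form the synopsis $x=(y-\Delta_in)_+$ and send its positive entries to the parent.

What the root does with the synopses has no effect on any load. The *worst-case load* $W$ of a gradient is the supremum of the load over all links and all inputs. The problem is to minimize $W$ for a given $\epsilon_1>0$.

### 3.1 Bounding the Load on a Link

An item sent from level $i$ has $y(u)>\Delta_in$, so the load is at most $1/\Delta_i$. This estimate ignores the subtractions made lower in the tree. We will see that the correct denominator is

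$$
D_i=\sum_{j=i}^{l-1}\Delta_j\,d^{\,i-j},\qquad\text{that is,}\qquad D_i=\Delta_i+\frac{D_{i+1}}d,\quad D_l=0. \tag{3}
$$

To account for the lower levels, we measure a synopsis in a way that gives small counts only partial credit. For $t>0$, define

$$
\Phi_t(x)=\sum_u w_u\min\{1,\,x(u)/t\}.
$$

For all sufficiently small $t$, this is exactly the load of sending $x$. For nonnegative vectors $x,y$ and $\delta\ge0$,

$$
\Phi_t(x+y)\le\Phi_t(x)+\Phi_t(y),\qquad
\Phi_t\bigl((y-\delta)_+\bigr)\le\Phi_{t+\delta}(y). \tag{4}
$$

Both inequalities hold item by item. The first is the subadditivity of $z\mapsto\min\{1,z\}$ on $z\ge0$. For the second, an entry $z\ge t+\delta$ contributes $w_u$ to each side, and an entry $z<t+\delta$ satisfies $(z-\delta)_+/t\le z/(t+\delta)$.

**Lemma 2** *On any input, let $x$ be the synopsis of a node at level $i\ge1$ whose streams have total length $n$. Then, for every $t>0$,*

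$$
\Phi_t(x)\le\frac{n}{t+D_in}.
$$

**Proof:** We use induction from the leaves upward. Put $s=t+\Delta_in$, so that $\Phi_t(x)\le\Phi_s(y)$ by (4). At a leaf, $\Phi_s(y)\le n/s$ and $D_i=\Delta_i$, as required.

At any other node, let the children have synopses $x_1,\dots,x_d$ and total lengths $n_1,\dots,n_d$, which sum to $n$. Then

$$
\Phi_s(y)\le\sum_{j=1}^d\Phi_s(x_j)
\le\sum_{j=1}^d\frac{n_j}{s+D_{i+1}n_j}
\le\frac{n}{s+D_{i+1}n/d}
=\frac{n}{t+D_in}.
$$

The three inequalities use (4), the induction hypothesis, and the concavity of $z\mapsto z/(s+D_{i+1}z)$ on $z\ge0$, in that order. ∎

**Lemma 3** *The load on a level-$i$ link is always less than $1/D_i$, and every value in $(0,1/D_i)$ is attained by some input. Here $1/0=\infty$.*

**Proof:** For the upper bound, take $t$ small in Lemma 2.

Now let $0<K<1/D_i$ and $q=K/d^{\,l-1-i}$. Give each leaf its own items, each occurring once, of total weight $q$. That is, use $\lfloor q\rfloor$ items of weight 1 and at most one lighter item. The streams under a level-$j$ node have total length $Kd^{\,i-j}$. Each count starts at 1, and by the time it leaves level $i$ it has lost

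$$
\sum_{j=i}^{l-1}\Delta_jKd^{\,i-j}=KD_i<1.
$$

All counts therefore survive through level $i$, and each level-$i$ link has load $K$. ∎

The streams just constructed are disjoint, uniform, and identical up to renaming. So Lemma 3 also yields the reduction to symmetric inputs [1, Lemma 2], whose proof occupies Appendix B of that paper.

### 3.2 Setting the Precision Gradient

**Theorem 2** *In the model of this section, fix $\epsilon_1>0$ and let $Q=d+(d-1)(l-2)=ld-l-d+2$. Every precision gradient satisfies*

$$
W=\frac1{\min_{1\le i\le l-1}D_i}\ \ge\ \frac{Q}{d\,\epsilon_1},
$$

*and equality holds exactly for the gradient (2).*

**Proof:** The formula for $W$ follows from Lemma 3. Summing $\Delta_i=D_i-D_{i+1}/d$ over $1\le i\le l-1$ gives

$$
\epsilon_1=D_1+\frac{d-1}{d}\sum_{i=2}^{l-1}D_i\ \ge\ \frac Qd\,\min_{1\le i\le l-1}D_i. \tag{5}
$$

Equality holds exactly when $D_1=\dots=D_{l-1}=d\epsilon_1/Q$. By (3), this means $\Delta_{l-1}=d\epsilon_1/Q$ and $\Delta_i=(d-1)\epsilon_1/Q$ for $i<l-1$. These values are positive and sum to $\epsilon_1$, so they define a valid gradient. Its tolerances $\epsilon_i=\sum_{j\ge i}\Delta_j$ are those in (2). ∎

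The quantity $L(i-1)$ computed in [1] equals $d/D_i$. It is the combined load on the $d$ links entering one node, and the factor $d$ does not affect the minimizer.

### 3.3 Varying the Model

The proofs of (1) and (2) are complete. We add two observations on the scope of Theorem 2.

**Ordinary inputs.** Exact optimality, here as in [1], refers to the weighted model. Let $m=d^{\,l-1}$ be the number of leaves. The input in Lemma 3 is ordinary whenever $K$ is a multiple of $d^{\,l-1-i}$, and $d^{\,l-1-i}\le m/d$. Hence, on ordinary inputs, every gradient has worst-case load at least $Q/(d\epsilon_1)-m/d$, while gradient (2) keeps all loads below $Q/(d\epsilon_1)$.

**Unequal tolerances within a level.** A footnote in [1] asserts, without proof, that (2) stays optimal when each node has its own tolerance. We verify this for the natural extension of Algorithm 2. Each node $v$ has a tolerance $\epsilon_v\ge0$, at most $\epsilon_1$ at level 1 and at most its parent's at deeper levels. It subtracts $\epsilon_vn_v-\sum_{v'}\epsilon_{v'}n_{v'}$, where $v'$ ranges over its children and $n_v$ is the total length under $v$.

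Averaging the tolerances on each level gives a gradient, with quantities $\bar D_i$ as in (3). By (5), some level $i$ has $\bar D_i\le d\epsilon_1/Q$. Let every stream have length 1, and put $M=d^{\,l-1-i}$. Let $P_\lambda$ be the total subtracted on the path from leaf $\lambda$ through level $i$. Its average over the leaves is $M\bar D_i$.

For $\eta>0$, give leaf $\lambda$ its own items, of frequency $P_\lambda+\eta$ and total weight $1/(P_\lambda+\eta)$. All of them survive through level $i$. By convexity of $1/z$, the average load on a level-$i$ link is at least $M/(M\bar D_i+\eta)$. Letting $\eta\to0$ gives $W\ge Q/(d\epsilon_1)$.

## 4 Related Work

The closest work is that of Manjhi et al. [1], and we know of no other proof of (1) or (2). The algorithms, the weighted model, the optimal gradient and the principle of equalizing loads across levels are theirs. The input in Lemma 3 is a special case of their symmetric inputs. The concavity step in Lemma 2 corresponds to a maximization that they carry out with Lagrange multipliers in Step 3(a) of their Appendix B. Our contribution is the invariant of Lemma 2, which lets that step act on arbitrary overlapping streams. The function $\Phi_t$ is a weighted form of the capped-$\ell_1$ surrogate for support size used in sparse estimation; see Zhang [6].

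Lossy counting is due to Manku and Motwani [4]. Their space analysis rests on the observation that a long-lived count needs many occurrences, from which they derive a harmonic sum by induction. Lemma 1 uses the same observation, with the charges replacing the induction. Without decay, the charges are the harmonic terms $1/i$.

Manjhi, Nath and Gibbons [3] study frequent items on non-regular trees, with the different objective of minimizing total communication. Other later work changes the algorithm. Cormode, Korn and Tirthapura [5] handle exponential decay by extending Space-Saving. Agarwal et al. [2] merge Misra–Gries summaries using $O(1/\epsilon)$ counts at any depth, by choosing the amount subtracted according to the counts. Those results do not analyze Algorithms 1 and 2. Conversely, Theorem 2 asserts optimality among precision gradients, not among all protocols.

## 5 Summary

We reproved the space bound for time-sensitive lossy counting, in a stronger form, and the worst-case optimality of the precision gradient (2), both under the assumptions of [1]. The space bound follows from charging each arrival its weight divided by the total weight from that arrival onward. The optimal gradient follows from the invariant $\Phi_t(x)\le n/(t+D_in)$, an input without repeated items, and one linear identity.

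## References

[1] A. Manjhi, V. Shkapenyuk, K. Dhamdhere, and C. Olston. Finding (recently) frequent items in distributed data streams. In *Proc. ICDE*, 2005. Section, lemma and algorithm numbers refer to the full version with appendices.

[2] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *Proc. PODS*, 2012.

[3] A. Manjhi, S. Nath, and P. B. Gibbons. Tributaries and deltas: Efficient and robust aggregation in sensor network streams. In *Proc. SIGMOD*, 2005.

[4] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *Proc. VLDB*, 2002.

[5] G. Cormode, F. Korn, and S. Tirthapura. Exponentially decayed aggregates on data streams. In *Proc. ICDE*, 2008.

[6] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107, 2010.
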